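# Scenario Generation in Robust Rate Control: How Long Can a Link Stay Overloaded?

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust rate control under the D-norm can be solved by letting each link repeatedly add the constraint of its worst failure scenario. The cutting-plane version keeps all constraints, and the active-set version discards the slack ones. We study how long, and by what factor, the iterates can overload a link, counting rounds in which the relaxed problem is solved exactly.

With $S$ users and one single-link backup path, the cutting-plane algorithm has a threshold near $\sqrt S$. For any utilities, the overload exceeds $2\lceil\sqrt S\rceil$ in at most $S+\sqrt S$ rounds. For throughput maximization, an overload $\rho\le\sqrt S/33$ can persist for $2^{\Omega(\sqrt S/\rho)}$ rounds. Under the active-set algorithm, any prescribed overload can persist for $2^{\Omega(S)}$ rounds.

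With logarithmic utilities and a bounded initial overload, both algorithms reach overload $1+\epsilon$ in $O(S/\epsilon)$ rounds. Allowing several backup paths through one link, we show that this is tight up to a factor $\log^3(S/\epsilon)$ when $2^{-S/C}\le\epsilon\le1/(C\log^2S)$, for an absolute constant $C$.

## 1 Introduction

A link that must survive any $\Gamma$ path failures has one capacity constraint for each choice of the failed paths. Yang, Huang, Wu, Wang and Chiang [1] model this with the D-norm of Bertsimas and Sim [2], and avoid listing the constraints by generating them on demand. They give a cutting-plane algorithm and an active-set algorithm, prove convergence, and observe in simulations that a few rounds suffice.

Until these algorithms converge, their iterates overload some link. The stopping rule of [1] scales the rates down to remove the overload and measures the resulting loss. The overload therefore decides when the network can stop. This leads to our question: *how large an overload can survive for how many rounds?*

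The method goes back to Kelley [3] and is standard in robust optimization [4]. For the D-norm it has been compared experimentally with the compact reformulation [5,6], and closely related cuts are used for conditional value-at-risk [7]. We are not aware of a worst-case lower bound on its number of rounds for this uncertainty set.

Exponential examples are known for the simplex method [8], Wolfe's method [9] and the classical active-set method [10]. These methods revisit a short list of constraints or points, whereas a method that keeps everything can use each only once. Lower bounds that allow full memory include Nemirovski's example for Kelley's method [11, §3.3.2], which uses a curved function and an adversarial choice among minimizers, and the games of Zhang and Sandholm [12] for the double oracle algorithm. Our instances have a single D-norm constraint and no ties. They show that even a polynomially large violation can survive for superpolynomially many rounds.

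On the positive side, Zhou, Gupta and Udell [13] prove linear convergence for related composite problems, with a rate that depends on the conditioning. For logarithmic objectives, the Frank–Wolfe analyses of Khachiyan [14] and of Zhao and Freund [15] give rates of order $S/\epsilon$. One might expect full re-optimization to do much better, since the usual sparsity lower bound [16] stops once the number of rounds reaches the dimension. We show that, in the range stated above, it gains at most logarithmic factors in the worst case.

Section 2 sets up the model and proves the $\sqrt S$ guarantee. Section 3 gives the lower bounds for throughput maximization. Section 4 gives the upper and lower bounds for logarithmic utilities, and Section 5 concludes.

## 2 General Framework

### 2.1 Optimization Model

User $s$ sends at rate $x_s\ge0$, and a fraction $r_{ls}\in[0,1]$ of its primary traffic crosses link $l$. The users in $\mathcal E_t$ have path $t$ as a backup, and such a user places the load $b_{ts}x_s$ on it after a failure.

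A *scenario* $Q$ of link $l$ selects $\Gamma_t$ users from $\mathcal E_t$ for every backup path $t$ through $l$. It is thus a subset of a ground set of $m_l=\sum_{t\ni l}|\mathcal E_t|$ pairs $(t,s)$. The robust problem of [1] is

$$
\begin{aligned}
&\text{maximize}&&\sum_s f_s(x_s)\\
&\text{subject to}&&\sum_s r_{ls}x_s+\sum_{(t,s)\in Q}b_{ts}x_s\le c_l\quad\text{for all } l \text{ and all scenarios } Q \text{ of } l,\\
&\text{variables}&&x\succeq0 .
\end{aligned}\tag{1}
$$

Let $U^*$ be its optimal value. The *overload* $V_l(x)$ is the largest left-hand side at link $l$ divided by $c_l$, and $V(x)=\max_lV_l(x)$. The *nominal* constraints are $\sum_sr_{ls}x_s\le c_l$. We assume that they bound every rate.

As in [1], a path is a set of links, and a user may split its traffic among primary paths. Any coefficients $r_{ls}\in[0,1]$ can be obtained in this way. Give user $s$ a private link of ample capacity. For consecutive distinct values $v>v'$ in $\{r_{ls}\}_l\cup\{0,1\}$, send the fraction $v-v'$ over the private link and the links $\{l:r_{ls}\ge v\}$. We may therefore describe a network by listing its constraints.

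### 2.2 Cutting-plane and Active-set Algorithms

**Algorithm 1** *(Scenario generation)*

1. *Every link starts with an empty pool of scenarios. Set $\nu=1$.*
2. *Maximize the total utility subject to the nominal constraints and the constraints in the pools. Call the solution $x^\nu$ and its value $U_\nu$.*
3. *In the active-set version only, delete from the pools all constraints that are slack at $x^\nu$.*
4. *Every link adds a scenario of largest load at $x^\nu$. Increase $\nu$ and go to step 2.*

These are the outer loops of Algorithms 3 and 4 in [1], with exact inner solutions and with the nominal constraints present from the start. One pass is a *round*. The gap certified in [1] is one minus the ratio of a feasible utility to an upper bound that is at least $U_\nu$. For nonnegative utilities, it is therefore at least $1-U^*/U_\nu$.

### 2.3 A Guarantee for Arbitrary Utilities

A heavily overloaded scenario cannot be covered by a few earlier ones. The next proof adapts Ruzsa's bound for cover-free families [17] to this ordered setting.

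**Theorem 1** *Run the cutting-plane version with arbitrary utilities. Fix a link $l$ with $m=m_l\ge1$ and an integer $k\ge1$, and let $d=\lceil m/k^2\rceil$. The number of rounds with $V_l(x^\nu)>2k$ is at most*

$$k-1+\sum_{i=1}^{d}\binom mi .$$

*In particular, the overload of $l$ exceeds $2\lceil\sqrt m\rceil$ in at most $m+\sqrt m$ rounds.*

*Proof* Consider these rounds in order, and let $Q$ be the scenario added by $l$ in the current one. The current rates satisfy the nominal constraint and all earlier constraints of $l$, and all coefficients are nonnegative. Hence $Q$ is not contained in a union of at most $2k$ earlier scenarios.

Maintain a set $W$, initially empty. If $|Q\setminus W|>m/k$, replace $W$ by $W\cup Q$. This happens at most $k-1$ times.

In every other round, split $Q\setminus W$ into at most $k$ nonempty pieces of size at most $d$. Since $W$ is a union of at most $k-1$ earlier scenarios, some piece lies in no earlier scenario. Assign that piece to the round. It lies in $Q$, so it cannot be assigned to a later round. Counting the possible pieces gives the bound. For $k=\lceil\sqrt m\rceil$ we have $d=1$. ∎

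**Comment 1** *Suppose there is one backup path with one link, so that $m\le S$, and the utilities are concave and nonnegative. Within $S+\sqrt S+1$ rounds, some iterate divided by $2\lceil\sqrt S\rceil$ is feasible for (1) and has utility at least $U_\nu/(2\lceil\sqrt S\rceil)$. The next section shows that this certified ratio is nearly the best that polynomially many rounds can guarantee.*

## 3 Overload-Rounds Tradeoff for Throughput Maximization

We build a network whose iterates count in binary. Each bit has its own group of protected users. The higher bits determine a codeword, which selects the transmitting users in that group. Adding the constraint of this codeword sets the bit. A change in the higher bits selects a nearly disjoint codeword, which clears it again.

Two ingredients are classical: obtaining nearly disjoint sets from a code [18], and evaluating a circuit by a linear program [19].

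For $0\le N<2^n$, write $N=\sum_{i=0}^{n-1}N_i2^i$. Let $P_i(N)=\lfloor N/2^{i+1}\rfloor$ be the *prefix* above bit $i$. For $N<2^n-1$, let $\ell(N)$ be the position of the lowest zero bit.

### 3.1 A Counting Network

Fix positive integers $n,\rho,\Gamma$, and put

$$c=\frac{\Gamma}{2\rho},\qquad b_i=2-\frac in,\qquad \sigma_i=1-\frac1{2\rho b_i}\qquad(0\le i\le n).$$

Let $\Sigma$ be an alphabet of size $q\ge2$ containing $0$. Fix maps $\tau_{ij}:\Sigma\times\{0,1\}\to\Sigma$ for $1\le i<n$ and $1\le j\le\Gamma$. A prefix $P$ of level $i$, with $0\le P<2^{n-1-i}$, has the codeword $(h_{ij}(P))_{j\le\Gamma}$ defined by

$$h_{n-1,j}(0)=0,\qquad h_{i-1,j}(2P+\beta)=\tau_{ij}(h_{ij}(P),\beta).$$

Two prefixes of the same level are *separated* if their codewords agree in fewer than $c/2$ positions.

**Users and links.** We identify each user with its normalized rate, which a private link restricts to $[0,1]$. A *gate* is a user $g$ with a link $g+g'\le1$ for each of its *inputs* $g'$. If the inputs are Boolean, the largest possible value of $g$ is their NOR.

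The list of users begins with $y_{n1},\dots,y_{n\Gamma}$. It continues as follows for $i=n-1,\dots,0$, where $1\le j\le\Gamma$, $a\in\Sigma$ and $\beta\in\{0,1\}$.

1. Gates $u_{ija}$.
2. Users $y_{ija}$ and $z_i$, with the links
$$y_{ija}+u_{ija}\le1,\qquad y_{ija}+\sigma_iz_i\le1. \tag{2}$$
3. If $i\ge1$, a gate $\bar z_i$ with input $z_i$, followed by gates $e_{ija\beta}$. The inputs of $e_{ija0}$ are $u_{ija}$ and $z_i$. The inputs of $e_{ija1}$ are $u_{ija}$ and $\bar z_i$.

The inputs of $u_{i-1,j,a'}$ are all $e_{ija\beta}$ with $\tau_{ij}(a,\beta)=a'$. The gates $u_{n-1,j,a}$ with $a\ne0$ have no inputs. The gate $u_{n-1,j,0}$ is listed after them and has one of them as its input.

Suppose $z_{i'}=N_{i'}$ for all $i'>i$, and every gate up to the $u_{ija}$ equals the NOR of its inputs. Induction on the level then gives

$$u_{ija}=0\ \text{ if } a=h_{ij}(P_i(N)),\qquad u_{ija}=1\ \text{ otherwise}. \tag{3}$$

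There is one backup path. It consists of a single link with capacity $c$ and no primary traffic, and its budget is $\Gamma$. Its users are the $y$'s, and those of level $i$ have coefficient $b_i$. The total number of users is

$$S\le n(4\Gamma q+2)+\Gamma\le6n\Gamma q. \tag{4}$$

**Objective.** Follow the list of users to form a list $g_1,\dots,g_K$ of linear objectives. The first is $\sum_jy_{nj}$. Each gate contributes its own rate. Item 2 of level $i$ contributes two objectives, first

$$\sum_{j,a}y_{ija}+\Gamma\sigma_iz_i \tag{5}$$

and then $-z_i$. The utility is $\sum_kR^{K+1-k}g_k$.

We choose an integer $R\ge2\rho S$ so large that, for every pool, maximizing this utility is the same as maximizing $(g_1,\dots,g_K)$ lexicographically. Polynomially many bits suffice for $R$. Indeed, by Cramer's rule all vertices of all the relaxed problems have polynomial encoding length. Two distinct values of $g_k$ at vertices therefore differ by at least $2^{-\mathrm{poly}}$.

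Since $\sigma_i\ge1/2$ and $R\ge4$, every user has a total weight $w_s\ge2$. Let its actual rate $x_s$ be $w_s$ times its normalized rate. The utility becomes the throughput $\sum_sx_s$, and all primary and backup coefficients lie in $[0,1]$. Loads are unchanged, so we continue to use normalized rates.

### 3.2 The Sequence of Iterates

**Lemma 1** *Assume one of the following.*

*(a) Any two distinct prefixes of the same level are separated, and either version of Algorithm 1 is run.*

*(b) Any two consecutive prefixes of the same level are separated, and the active-set version is run.*

*Then, for $0\le N<2^n$, round $N+1$ has a unique relaxed solution and a unique worst scenario. The solution has $z_i=N_i$ for all $i$, and*

$$V(x^{N+1})\ge2\rho,\qquad U_{N+1}\ge\rho U^*.$$

*Proof* Give the label $(i,P)$ to the scenario constraint

$$b_i\sum_jy_{i,j,h_{ij}(P)}\le c .$$

We prove by induction that the pool in round $N+1$ consists of

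- (i) the labels $(i,P_i(N))$ for all $i$ with $N_i=1$, and
- (ii) possibly some labels $(i,P)$ with $P<P_i(N)$, where $P=P_i(N)-1$ in the active-set version.

This holds for $N=0$. In both cases (a) and (b), a prefix occurring in (ii) is separated from $P_i(N)$.

We solve the relaxed problem in lexicographic order. All constraints are packing constraints, so users later in the list may be set to zero while an earlier objective is maximized. First, $y_{nj}=1$ for all $j$. Each gate, when its turn comes, takes the NOR of its inputs.

Suppose level $i$ is reached with $z_{i'}=N_{i'}$ for all $i'>i$. By (2) and (3), only the $\Gamma$ users $y_{i,j,h_{ij}(P_i(N))}$ of this level can have positive rates. Call them *selected*. A constraint of type (ii) at this level contains fewer than $c/2$ selected users. Since $b_i\le2$, it is slack.

By (2), objective (5) is at most $\Gamma$, with equality exactly when all selected users have rate $1-\sigma_iz_i$. This value is attainable with $z_i=1$, because $\Gamma b_i(1-\sigma_i)=c$. The next objective minimizes $z_i$.

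- If $N_i=0$, there is no constraint of type (i) at this level, and $z_i=0$.
- If $N_i=1$, that constraint reads $\Gamma b_i(1-\sigma_iz_i)\le c$. It forces $z_i=1$ and is tight.

Thus the solution is unique, and the tight constraints in the pool are exactly those of type (i).

A selected user of level $i$ has backup load $b_i$ if $N_i=0$, and $1/(2\rho)$ if $N_i=1$. The users of level $n$ have load $1$. For $N<2^n-1$, the $\Gamma$ largest loads therefore belong to the selected users of level $\ell=\ell(N)$, and the new label is $(\ell,P_\ell(N))$. For $N=2^n-1$, they belong to level $n$. In both cases the worst scenario is unique and has load at least $\Gamma=2\rho c$.

To complete the induction, note that $P_i(N+1)=P_i(N)$ for $i\ge\ell$, while $P_i(N+1)=P_i(N)+1$ for $i<\ell$. The new label and the tight labels above $\ell$ give (i) for $N+1$. The tight labels below $\ell$ become labels of type (ii), with $P=P_i(N+1)-1$. The previous labels of type (ii) keep their type or, in the active-set version, are deleted.

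Finally, $U_{N+1}\ge\Gamma R^K$. Every feasible point of (1) has $\sum_jy_{nj}\le c$. All other users together contribute at most $S\Gamma R^{K-1}\le cR^K$. Hence $U^*\le2cR^K=\Gamma R^K/\rho$. ∎

### 3.3 Lower Bounds

**Theorem 2** *For all positive integers $n$ and $\rho$, there is a throughput maximization instance with at most $(33n\rho)^2$ users, one single-link backup path, and encoding length polynomial in $n$ and $\rho$, on which both versions of Algorithm 1 satisfy*

$$V(x^\nu)\ge2\rho\quad\text{and}\quad U_\nu\ge\rho U^*\qquad\text{for all }\nu\le2^n.$$

*No ties occur in these rounds.*

*Proof* Take $\Gamma=4n\rho$, so that $c/2=n$. Let $\Sigma$ be a vector space over $\mathbb F_2$ whose size satisfies $22\rho\le q<44\rho$. Choose independent uniform vectors $H_{ij}\in\Sigma$, and set $\tau_{ij}(a,\beta)=a+\beta H_{ij}$.

The difference of two codewords is $\big(\sum_{i\in I}H_{ij}\big)_j$, where $I$ is the set of bit positions at which the prefixes differ. For a fixed nonempty $I$, its coordinates are independent and uniform. The probability that at least $n$ of them vanish is at most

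$$\binom{\Gamma}{n}q^{-n}\le\Big(\frac{4e\rho}{q}\Big)^n<2^{-n}.$$

There are fewer than $2^n$ sets $I$, so some choice of the $H_{ij}$ satisfies condition (a) of Lemma 1. By (4), $S\le1056\,n^2\rho^2$. ∎

With at most $S$ users and an integer $\rho\le\sqrt S/33$, the overload can thus last for $2^{\lfloor\sqrt S/(33\rho)\rfloor}$ rounds. This is superpolynomial whenever $\rho=o(\sqrt S/\log S)$. Together with Theorem 1, this locates the threshold for the cutting-plane version within a logarithmic factor.

For the active-set version there is no threshold.

**Theorem 3** *For all positive integers $n$ and $\rho$, there is a throughput maximization instance with $S\le12n$ users, one single-link backup path and $\Gamma=1$, on which the active-set version satisfies $V(x^\nu)\ge2\rho$ and $U_\nu\ge\rho U^*$ for all $\nu\le2^n$. The cutting-plane version solves the same instance within $S+1$ rounds.*

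*Proof* Take $\Gamma=1$, $\Sigma=\{0,1\}$ and $\tau_{i1}(a,\beta)=\beta$. The codeword of a prefix is its parity, so condition (b) of Lemma 1 holds. There are at most $S$ scenarios, and every infeasible iterate of the cutting-plane version adds a new one. ∎

Theorem 3 is close in spirit to the Klee–Minty example [8]. It shows that the deletion step, introduced in [1] to save messages, can cost exponentially many rounds.

**Comment 2** *The same iterates occur for the strictly concave utilities $f_s(x)=x-\mu x^2$, which are increasing on the feasible range when $\mu>0$ is small enough. Indeed, each of the finitely many linear programs above has a unique solution. Its objective vector therefore lies in the interior of the normal cone at that solution, and so does a slightly perturbed gradient.*

## 4 Overload-Rounds Tradeoff for Logarithmic Utilities

In this section $f_s(x)=\ln x$ for every user, as in the simulations of [1].

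### 4.1 Upper Bound

The following bound is the counterpart of those in [14,15]. We include a direct proof that covers constraint deletion. Write $\ln^+v=\ln\max\{1,v\}$.

**Theorem 4** *On any network with $S$ users and logarithmic utilities, and for $0<\epsilon\le1$, either version of Algorithm 1 has at most*

$$2+\frac{9S}{\epsilon}+3S\ln^+\ln V(x^1)$$

*rounds with $V(x^\nu)>1+\epsilon$.*

*Proof* Scale every constraint to the form $a^Tx\le1$, and let $y_s=x_s^{\nu+1}/x_s^\nu$. The optimality conditions give $1/x_s^\nu=\sum_a\lambda_aa_s$, where $\lambda\ge0$ is supported on tight constraints. Multiplying by $x_s^\nu$ and summing gives $\sum_a\lambda_a=S$. Tight constraints are retained, so $\sum_sy_s\le S$. Consequently

$$U_{\nu+1}-U_\nu=\sum_s\ln y_s\le\sum_s(\ln y_s-y_s+1), \tag{6}$$

and every term on the right is nonpositive.

Suppose $u=\ln V(x^\nu)>0$. One of the added constraints has load $e^u$ at $x^\nu$ and load at most $1$ at $x^{\nu+1}$. Hence some $y_s\le e^{-u}$, and (6) gives

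$$U_\nu-U_{\nu+1}\ge u-1+e^{-u}\ge\frac{u^2}{2+u}\ge\frac{\min\{u,u^2\}}3 .$$

Put $v_\nu=(U_\nu-U^*)/S$, a nonnegative and nonincreasing sequence. The point $e^{-u}x^\nu$ is feasible for (1), so $v_\nu\le u$. Let $u_0=\ln(1+\epsilon)$, and divide the rounds with $u>u_0$ into three classes.

- If $v_\nu>1$, then $v_{\nu+1}\le(1-\frac1{3S})v_\nu$. There are at most $1+3S\ln^+v_1$ such rounds.
- If $u_0<v_\nu\le1$, then $1/v_{\nu+1}\ge1/v_\nu+\frac1{3S}$. There are at most $1+3S/u_0$ such rounds.
- If $v_\nu\le u_0$, then $v_{\nu+1}\le v_\nu-\frac{u_0^2}{3S}$. There are at most $3S/u_0$ such rounds.

The claim follows from $u_0\ge\epsilon\ln2$ and $v_1\le\ln V(x^1)$. ∎

### 4.2 A Second Counting Network

The network of Section 3 uses a large ratio between successive priorities. To match Theorem 4, we need a counter whose prices only about double from one bit to the next. We first allow weighted logarithms and remove the weights afterwards.

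Let $n\ge2$, and let $\omega\le2^n$ be a power of two. For $0\le i<n$, set

$$
\begin{gathered}
w_i=\min\{2^i,\omega\},\qquad \delta_i=(i+1)2^i,\qquad \theta=\frac{\omega}{4n2^n},\\
\gamma=\frac\theta{12},\qquad \zeta=\frac1{24n^32^n},\qquad \alpha_i=1-\frac{\theta\delta_i}{w_i}\in\Big[\frac34,1\Big).
\end{gathered}
$$

There are $3n$ users with rates $A_i,B_i,D_i$. The utility is $\sum_i(w_i\ln A_i+w_i\ln B_i+\omega\ln D_i)$. The primary links are

$$A_i\le1, \tag{7}$$

$$B_i+\alpha_iA_i\le1+\alpha_i, \tag{8}$$

$$D_k+\zeta\Big(n^2A_k+\sum_{i<k}A_i\Big)\le1+\zeta(n^2+k)+\gamma\zeta\Big(\frac12-k\Big). \tag{9}$$

The users $A_i$ and $D_k$ share one single-link backup path, with coefficients $1$, budget $\Gamma=n+1$ and capacity $n+1-\gamma$.

Write $A_i=1-\gamma z_i$. When (8) and (9) are tight, we have $B_i=1+\gamma\alpha_iz_i$ and $D_k=1+\gamma d_k(z)$, where

$$d_k(z)=\zeta\Big(n^2z_k+\sum_{i<k}z_i-k+\frac12\Big).$$

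For $0\le M<2^n-1$, let $M^+=\{k:M_k=1\}\cup\{\ell(M)\}$. Define the scenario

$$Q_M=\{A_i:M_i=0\}\cup\{D_k:k\in M^+\},$$

which has $n+1$ members. Its load minus the capacity is $\gamma L_M(z)$, where

$$L_M(z)=1-\sum_{i:M_i=0}z_i+\sum_{k\in M^+}d_k(z).$$

**Lemma 2** *For $0\le N<2^n-1$, the unique worst scenario in round $N+1$ of either version of Algorithm 1 is $Q_N$, and*

$$V(x^{N+1})>1+\frac{\omega}{72n^22^n}.$$

*Moreover, $V(x^1)\le2$.*

*Proof* Let $J=\{j:N_j=1\}$. For $j\in J$, let $N^j$ be the number that agrees with $N$ above bit $j$, has a zero at $j$, and has ones below $j$. The induction hypothesis is that the pool contains every $Q_{N^j}$ with $j\in J$, and contains only scenarios $Q_M$ with $M<N$. It holds for $N=0$.

*Rates.* Make (8) and (9) tight, and set $z_i=0$ for $i\notin J$. The equations $L_{N^j}(z)=0$ then become

$$z_j=1+\sum_{k\in(N^j)^+}d_k(z),\qquad j\in J.$$

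On $[0,2]^n$ we have $\sum_k|d_k|\le3\zeta n^3\le1/(4n)$. By Brouwer's theorem, there is a solution with $|z_j-1|\le1/(4n)$ for all $j\in J$.

*Feasibility.* Let $M<N$, and let $j$ be the highest bit at which they differ, so that $j\in J$. If $M\ne N^j$, then $M$ has a zero below $j$. Thus $M^+\subset(N^j)^+$, and the difference of these sets contains $j$ and lies in $\{0,\dots,j\}$. Every zero bit of $N^j$ is also a zero bit of $M$. Using $z\ge0$, $d_k\ge-\zeta k$ and $d_j\ge\zeta(n^2z_j-j)$, we obtain

$$L_M(z)=L_M(z)-L_{N^j}(z)\le-\zeta\Big(\frac34n^2-\frac{j(j+1)}2\Big)<0 .$$

So the rates are feasible, and the tight scenarios in the pool are exactly the $Q_{N^j}$.

*Prices.* Let $\lambda_j$ be the multiplier of $Q_{N^j}$. Stationarity in $B_i$ makes the multiplier of (8) equal to $w_i/B_i>0$. Stationarity in $D_k$ makes the multiplier of (9) equal to

$$\pi_k=\frac\omega{D_k}-\sum_{j\in J:\,k\in(N^j)^+}\lambda_j .$$

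Define

$$G_i(\lambda)=\frac{w_i}{A_i}-\frac{\alpha_iw_i}{B_i}-\zeta\Big(n^2\pi_i+\sum_{k>i}\pi_k\Big).$$

The user $A_i$ belongs to $Q_{N^j}$ exactly when $i=j$, or when $i>j$ and $i\notin J$. The remaining optimality conditions are therefore

$$G_i(\lambda)=\lambda_i\quad(i\in J),\qquad\quad G_i(\lambda)\ge\sum_{j\in J,\ j<i}\lambda_j\quad(i\notin J). \tag{10}$$

The slack in the inequality is the multiplier of (7), which is tight for $i\notin J$.

Consider the box $|\lambda_j-\theta\delta_j|\le\theta2^{j-1}$, $j\in J$. Its points are positive. Since $\sum_{j<i}\delta_j=(i-1)2^i+1$, they satisfy $\sum_j\lambda_j\le\theta n2^n=\omega/4$. As $1/2\le D_k\le2$, it follows that $0<\pi_k\le2\omega$. The term subtracted last in $G_i$ therefore lies between $0$ and $3\zeta\omega n^2=\theta/2$.

Since $w_i(1-\alpha_i)=\theta\delta_i$ and $0\le z_i\le2$, we also have

$$0\le\frac{w_i}{A_i}-\frac{\alpha_iw_i}{B_i}-\theta\delta_i\le6\gamma w_i\le\theta2^{i-1}.$$

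Hence $|G_i(\lambda)-\theta\delta_i|\le\theta2^{i-1}$ for every $i$. Brouwer's theorem gives a point of the box that satisfies the equations in (10). The inequalities hold as well, because

$$\delta_i-2^{i-1}-\sum_{j<i}(\delta_j+2^{j-1})=2^i-\frac12>0 .$$

By strict concavity, the constructed rates are the unique relaxed solution.

*The next scenario.* We have $A_i=1$ for $i\notin J$ and $A_i<1$ for $i\in J$. If $k\in J$, then $d_k>0$. If $k\notin J$, then $\sum_{i<k}z_i$ is within $1/4$ of the number of ones below bit $k$. In that case $d_k>0$ for $k=\ell(N)$, and $d_k<0$ otherwise.

The protected users with rate at least $1$ are thus exactly the members of $Q_N$, which is the unique worst scenario. Also $L_N(z)=1+\sum_{k\in N^+}d_k>1$. The overload therefore exceeds $1+\gamma/(n+1)$, which is at least the stated bound. For $N=0$, the load is $n+1+\gamma\zeta/2$, so $V(x^1)\le2$.

Finally, $(N+1)^{\ell(N)}=N$, and $(N+1)^j=N^j$ for $j\in J$ with $j>\ell(N)$. All scenarios required for $N+1$ are therefore new or tight, and both versions keep them. ∎

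For $\omega=1$, this is already an instance with $3n$ unweighted logarithmic users and one backup path that needs at least $2^n$ rounds.

### 4.3 Matching Lower Bound

**Theorem 5** *Let $S$ be a positive integer, let $0<\epsilon<1$, and put $\Lambda=\lceil\log_2(S/\epsilon)\rceil$. Suppose $S\ge3\Lambda$ and $\epsilon\le1/(288\Lambda^2)$. There is a network with at most $S$ users, unweighted logarithmic utilities and $V(x^1)\le2$, in which all backup paths consist of the same link, such that both versions of Algorithm 1 have*

$$V(x^\nu)>1+\epsilon\qquad\text{for all }\nu\le\frac{S}{1152\,\Lambda^3\epsilon}.$$

*Proof* Let $\omega$ be the largest power of two that is at most $S/(3\Lambda)$. Let $n$ be the largest integer with $2^n\le\omega/(72\Lambda^2\epsilon)$. Then $n\le\Lambda$ and

$$2^n>\frac{\omega}{144\Lambda^2\epsilon}\ge2\omega ,$$

so $n\ge2$ and Lemma 2 applies. It gives an overload above $1+\epsilon$ in each of the first $2^n-1$ rounds. Since $\omega>S/(6\Lambda)$,

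$$2^n-1\ge\frac34\,2^n\ge\frac{S}{1152\,\Lambda^3\epsilon}.$$

It remains to remove the weights. Replace each of $A_i$ and $B_i$ by $w_i$ copies, and each $D_k$ by $\omega$ copies. This gives at most $3n\omega\le S$ users. In (7)–(9), replace every rate by the average of its copies.

Use $\omega$ backup paths on the protected link, each with budget $n+1$. Path $t$, for $0\le t<\omega$, serves copy $t$ of every $D_k$ and copy $t\bmod w_i$ of every $A_i$, all with coefficient $1/\omega$.

Each $w_i$ divides $\omega$. Hence, when all paths select $Q_M$, the resulting constraint is that of $Q_M$ applied to the averages. As long as the pool contains only such constraints, strict concavity makes all copies of a user equal, and the relaxed problem reduces to the weighted one. All paths then rank their users identically and again select the same scenario. By induction, the two networks have the same overloads throughout the rounds covered by Lemma 2. ∎

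**Comment 3** *The hypotheses of Theorem 5 hold when $2^{-S/C}\le\epsilon\le1/(C\log^2S)$ and $S\ge C$, for a suitable absolute constant $C$. In this range, among networks with $V(x^1)\le2$, Theorems 4 and 5 determine the worst-case number of rounds as $S/\epsilon$ up to a factor $O(\log^3(S/\epsilon))$.*

## 5 Conclusions

The worst-case behavior of scenario generation under the D-norm depends sharply on the utility and on the memory of the links. For throughput maximization with one single-link backup path, keeping all constraints brings the overload down to $O(\sqrt S)$ quickly, but polynomially many rounds cannot guarantee $o(\sqrt S/\log S)$. Discarding slack constraints removes even that guarantee. For logarithmic utilities, both algorithms need about $S/\epsilon$ rounds in the worst case, within the range of Comment 3.

These bounds concern the algorithms. The throughput instances themselves can be solved in polynomial time through the compact formulation of [2]. They also use weights of exponential range, and we make no claim about typical networks.

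Two questions remain. For a fixed overload above $2$, the logarithm of the worst-case number of cutting-plane rounds lies between $\Omega(\sqrt S)$ and $O(S)$, and we do not know its order. We also do not know whether our lower bounds persist when no two users share a primary link.
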